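# Bandits with Budget Feedback: Logarithmic Regret and Optimal Algorithms for Branching Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study bandits with budgets in which playing an arm may replenish the budget of any arm, according to an unknown law. This is the classical branching bandit, here with unknown parameters, arbitrary external arrivals and no resets. Regret is measured against the best dynamic policy that knows the parameters, the horizon and all future budgets. We first show that an index rule is within an additive constant of this policy, for all horizons and budget sequences at once. We then propose F-KL-UCB, an algorithm with $O(\log T)$ regret uniformly over budget sequences. No stability assumption is needed, and ties are allowed. The only exception to both results is a null set of critical instances, where we prove $O(\sqrt T)$. For budgets linear in the horizon, we determine the optimal constant in front of $\log T$ under a separation condition. When every arm has an external budget, this constant has a closed form and F-KL-UCB attains it.

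**Keywords:** multi-armed bandits; budgets; branching bandits; Klimov networks; Gittins index; KL-UCB

## 1. INTRODUCTION

The multi-armed bandit has two classical theories. In that of Lai and Robbins [20], the arms are unknown and never change. The least possible regret is an explicit multiple of $\log T$, and KL-UCB [11] attains it. In that of Gittins [13], the arms are known but evolve when played, and an index rule is optimal. The second theory extends to branching bandits [17, 26, 27], in which a play creates a random collection of new opportunities to play.

Combes, Jiang and Srikant [7] extended the first theory to arms with budgets, as a model of ad display. Their algorithm, B-KL-UCB, plays the available arm with the largest KL-UCB index. It needs neither the budgets nor the horizon, has logarithmic regret for general budgets, and is asymptotically optimal for fixed ones under a separation condition. They point out that advertisers react to the clicks they observe, and suggest that their coupling argument should extend to other problems where availability depends on the past.

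That coupling runs two policies against the same budgets, so it does not apply when playing one arm changes the budget of another. This happens when an advertiser reinvests the proceeds of one campaign in another, or when a click makes a user eligible for a follow-up ad. The conclusions of [7] then fail too. Let arms 1 and 2 have unlimited budgets and rewards $1/4$ and $0$, and let each play of arm 2 pay for one play of arm 3, whose reward is $1$. B-KL-UCB earns about $T/4$, while $T/2$ is possible.

Budgets with this kind of feedback form a branching bandit. We develop a problem-dependent regret theory for it. The controlled process has an infinite state space, may be transient, is driven by an arbitrary input, and is never reset.

**Our contribution**

(a) We bound the regret of any policy by a constant plus the total cost of its deviations from the index order (Theorem 3.1). The bound holds for every instance, horizon and budget sequence. It yields a finite-horizon index theorem for arbitrary arrivals.

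(b) We show that F-KL-UCB has $O(\log T)$ regret, uniformly over budget sequences, outside a null set of critical instances (Theorem 5.1). The key observation is that the best arm can be found from indices that look ahead only through *exhausted* arms. An exhausted arm has spent every credit paid to it, so it has been sampled in proportion to the arms that feed it.

(c) For linear budgets we prove a regret lower bound (Theorem 4.1). If every arm has an external budget, the bound has the Lai–Robbins form and F-KL-UCB matches it (Theorem 5.3).

(d) If some arms can be reached only through others, the lower bound is an allocation problem with flow constraints. We match it for fixed budgets (Theorem 5.4).

**Related Work**

The closest works are [7] and Slivkins [23], which use couplings for budgets without feedback between arms. Logarithmic regret for knapsack bandits with several stochastic resources [10], including replenishable ones [19], is known under non-degeneracy assumptions on a linear program. These works do not allow an arbitrary unknown budget sequence.

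Logarithmic regret is also known for rested irreducible Markov chains [1, 24]. Gast, Gaujal and Khun [12] obtain square-root regret for discounted Markovian bandits with resets. Krishnasamy et al. [18] learn the $c\mu$ rule with bounded regret in a stable queue without routing. The exact constants of [4, 14] concern controlled Markov chains under recurrence assumptions that fail here.

With known parameters, index rules are optimal for single-server fluid networks [2, 5]. Hong and Scully [16] bound the steady-state suboptimality of the Gittins policy under renewal arrivals, for a more general job model than ours. Theorem 3.1 holds at every finite time and for every arrival sequence.

We use several existing ideas. The decomposition over index levels comes from conservation laws [3] and the work integral of [22]. The linear program for the index is of the type introduced in [6], and KL-optimistic Bellman inequalities appear in [4, 9]. Our lower bound combines the testing argument of [7] with a program in the style of [14]. Algorithm 2 follows the explore, test and fall back scheme of [21].

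Section 2 defines the model and Section 3 treats known parameters. Sections 4 and 5 give the lower and upper bounds, and Section 6 concludes. Proofs are in Section 8, and the appendix states the standard facts we use.

## 2. THE MODEL

There are $K$ arms and $T\ge2$ rounds. Budgets are counted in *credits*, and a play of arm $k$ spends one credit of $k$. The play reveals an outcome $(X,Z)$, drawn independently from a law $\nu_k$. Here $X\in[0,1]$ is the reward, and $Z\in\mathbb N^K$ gives the number of new credits paid to each arm.

The support $O_k$ of $\nu_k$ is known and has at most $d$ points. Theorem 5.2 removes this assumption. An *instance* is a family $\nu=(\nu_k)_k$ with these supports. We write $\mu_k$ and $m_k$ for the means of $X$ and $Z$ under $\nu_k$, and $M=(m_{kl})$ for the matrix with rows $m_k$. Arm $k$ *feeds* arm $l$ if $m_{kl}>0$. Paths and reachability refer to this relation.

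Arm $k$ also receives $c_k(n)$ external credits during rounds $1,\dots,n$, with $c_k(0)=0$. If $k(n)$ is the arm played in round $n$, the balance after that round is
$$Q(n)=c(n)+\sum_{i\le n}\big(Z(i)-e_{k(i)}\big).$$
The arm $k(n)$ must belong to $A(n)=\{k:Q_k(n-1)+c_k(n)-c_k(n-1)\ge1\}$. An arm or a set of arms is *exhausted* in round $n$ if it lies outside $A(n)$. We assume $\sum_kc_k(n)\ge n$ for $n\le T$, so that $A(n)\neq\emptyset$. This can always be arranged by adding an idle arm with the single outcome $(0,0)$.

We consider three kinds of budgets.

- *General:* each $c_k(\cdot)$ is an arbitrary non-decreasing integer sequence.
- *Fixed:* $c_k(n)=\lceil c_kT\rceil$ for $n\ge1$, with constants $c_k\ge0$ and $\sum_kc_k\ge1$.
- *Incremental:* $c_k(n)=\lceil c_kn\rceil$, with constants as above.

Random budgets independent of the outcomes are covered by conditioning. Unlike in [7], any dependence of the budgets on the outcomes passes through $Z$.

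Fixed and incremental budgets are called *linear*, and arm $k$ is *funded* if $c_k>0$. For linear budgets, and only for them, we assume:

**(A)** Every unfunded arm is reachable from a funded arm. In every instance, the restriction of $M$ to the unfunded arms has spectral radius less than 1.

A policy $\pi$ chooses $k(n)$ from past observations and $A(n)$. Its reward is $r^\pi(T)=\sum_k\mu_k\mathbb E[t_k(T)]$, where $t_k(n)$ counts the plays of $k$ up to round $n$. Let $r^\star(T)$ be the largest reward of a policy that knows $\nu$, $T$ and the whole budget sequence. The regret is
$$R^\pi(T)=r^\star(T)-r^\pi(T).$$
For given linear budgets, $\pi$ is *uniformly good* if $R^\pi(T)=o(T^a)$ for every instance and every $a>0$.

The model contains the following cases.

- Cost-per-impression budgets [7] have $Z=0$.
- Cost-per-click budgets [7] have $O_k=\{(1,0),(0,e_k)\}$.
- Rested Markov bandits, reducible or not, have one arm per state and one credit per chain.
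- In a discrete-time Klimov network, credits are jobs and $Z$ routes the job just served. Assumption (A) holds if every class can be reached and every job can eventually leave.

## 3. PRELIMINARY RESULTS

### 3.1 Some notations

We write $I(p,p')$ for the KL divergence and use $0\cdot\infty=0$. The letters $C$ and $\kappa$ denote constants that depend only on $\nu$, and also on $c$ when budgets are linear.

#### 3.1.1 Descendants

The credits paid by a play are the *children* of the credit spent. For a set of arms $S$, the *$S$-descendants* of a credit are its children in $S$, their children in $S$, and so on. Let $Y_k^S$ be their number for a credit of arm $k$, if all of them were played.

Let $M_S$ be the restriction of $M$ to $S$. Define $w^S=\sum_{i\ge0}M_S^i\mathbf 1$ on $S$ and $w^S=0$ elsewhere, so that $\mathbb E[Y_k^S]=\langle m_k,w^S\rangle$. The set $S$ is *subcritical* if the spectral radius $\mathrm{sp}(M_S)$ is less than 1, or equivalently if $w^S$ is finite.

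An instance is *critical* if there is a set $U$ such that $M_U$ is irreducible, $\mathrm{sp}(M_U)=1$, and some outcome of some arm $k\in U$ pays no credit to $U$. Otherwise it is *regular*. Moving $\nu_k$ towards that outcome strictly decreases $\mathrm{sp}(M_U)$, so critical instances form a null set. Every instance of the four examples above is regular.

#### 3.1.2 Indices

For $\lambda\in\mathbb R$, let $V(\lambda)\in[0,\infty]^K$ be the least solution of
$$V_k(\lambda)=\max\{0,q_k(\lambda)\},\qquad q_k(\lambda)=\mu_k-\lambda+\langle m_k,V(\lambda)\rangle .$$
Thus $V_k(\lambda)$ is the value of a credit of $k$ when each play costs $\lambda$.

The vector $V(\lambda)$ is the increasing limit of the iterates started from $0$. Hence it lies below every *supersolution*, meaning every $v\ge0$ with $v_k\ge\mu_k-\lambda+\langle m_k,v\rangle$ for all $k$. Each $V_k$ is convex, non-increasing, lower semicontinuous, and zero for $\lambda\ge1$. Define
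$$\gamma_k=\min\{\lambda:q_k(\lambda)\le0\}\in[0,1],\qquad S(\lambda)=\{k:\gamma_k>\lambda\},\qquad \Delta_k(\lambda)=\max\{0,-q_k(\lambda)\}.$$
The number $\gamma_k$ is the undiscounted Gittins–Klimov index. We put $\lambda(n)=\max_{k\in A(n)}\gamma_k$, and note that $\Delta_k(\lambda(n))\le1$.

For $k\in A$, let $D_k^A$ be the set of arms outside $A$ that are reachable from $k$ by a path avoiding $A$ after its first vertex. The *local index* is
$$\gamma_k^A=\min\Big\{\lambda:\ \exists v\in\mathbb R_+^K\text{ vanishing outside }D_k^A,\ \ \mu_l+\langle m_l,v\rangle\le\lambda+v_l\ \ \forall l\in\{k\}\cup D_k^A\Big\}.\tag{1}$$

#### 3.1.3 Linear budgets

The *load* of a set $S$ is $L(S)=\langle c,w^S\rangle$. By (A), it is finite if and only if $S$ is subcritical. Define
$$\lambda^\star=\min\{\lambda:L(S(\lambda))<1\},\quad S^\star=S(\lambda^\star),\quad v^\star=V(\lambda^\star),\quad g=\lambda^\star+\langle c,v^\star\rangle .$$
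Then $\lambda^\star\in[0,1]$ and $v^\star\le w^{S^\star}<\infty$. One can read $\lambda^\star$ as the price of a round and $v^\star$ as the prices of credits.

Let $\bar S=\{k:q_k(\lambda^\star)\ge0\}$. We divide the arms into three sets.

- $F$ contains the funded arms of $\bar S$ and the arms reachable from them within $\bar S$.
- $\partial F$ contains the other arms that are funded or fed by $F$. It is disjoint from $\bar S$.
- $G$ contains the remaining arms.

For $k\notin F$, the net cost of a play is
$$\delta_k=\lambda^\star-\mu_k-\sum_{l\in F}m_{kl}v_l^\star .$$
The instance is *separated* if no set of arms has load exactly 1. For a given $\nu$, this excludes only vectors $c$ lying in finitely many hyperplanes.

### 3.2 Near-optimal policy

Let $\hat\pi$ be the policy that plays an arm $k\in A(n)$ maximizing $\gamma_k^{A(n)}$. It uses $\nu$, but neither $T$ nor the budgets.

**THEOREM 3.1.** *Consider general budgets.*

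*(i) For every instance and every policy $\pi$,*
$$R^\pi(T)\le C_0+\mathbb E\sum_{n=1}^T\Delta_{k(n)}(\lambda(n)),\qquad C_0=\int_0^1\sum_{k\notin S(s)}\mathbb E\big[(Y_k^{S(s)})^2\big]\,ds<\infty .$$

*(ii) We have $R^{\hat\pi}(T)\le C$ on regular instances, and $R^{\hat\pi}(T)\le C\sqrt T$ on all instances.*

For cost-per-impression and cost-per-click budgets, $\gamma_k=\mu_k$ and $C_0=0$. Part (i) then recovers the exact optimality of the greedy policy shown in [7].

## 4. REGRET LOWER BOUNDS

Write $V(\lambda;p)$ for the function $V$ of another instance $p$. The instances that must be ruled out agree with $\nu$ on $F$ but make the budgets more valuable:
$$\Lambda=\big\{p:\ p_k=\nu_k\ \ \forall k\in F,\quad\langle c,V(\lambda^\star;p)\rangle>\langle c,v^\star\rangle\big\}.$$
Let $\delta^\star$ be the infimum of $\sum_{k\notin F}\eta_k\delta_k$ over the vectors $(\eta_k)_{k\notin F}\ge0$ satisfying
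$$\sum_{k\notin F}\eta_kI(\nu_k,p_k)\ge1\quad\forall p\in\Lambda,\qquad\qquad\eta_l\le\sum_{k\notin F}\eta_km_{kl}\quad\forall l\in G.\tag{2}$$
The second family of constraints says that arms in $G$ can be explored only with credits earned by other exploratory plays.

**THEOREM 4.1.** *Consider linear budgets and a separated instance.*

*(i) Every uniformly good policy satisfies*
$$\liminf_{T\to\infty}\frac{R^\pi(T)}{\log T}\ge\delta^\star .$$

*(ii) If every arm is funded, then*
$$\delta^\star=\sum_{k\notin F}\frac{\delta_k}{I_k^\star},\qquad I_k^\star=\inf\big\{I(\nu_k,p):\ \mathbb E_p[X+\langle Z,v^\star\rangle]>\lambda^\star\big\},$$
*where $p$ ranges over laws on $O_k$ and $\inf\emptyset=\infty$.*

Part (ii) is the Lai–Robbins formula for a bandit whose rewards include the price of the credits they generate. For the two pricing models of [7], it reduces to the constant found there.

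## 5. REGRET UPPER BOUNDS

In round $n$, let $\hat\nu_l$ be the empirical law of the $t_l=t_l(n-1)$ outcomes observed from arm $l$. Define
$$\mathcal C_l(n)=\{p\text{ on }O_l:\ t_lI(\hat\nu_l,p)\le f(n,t_l)\},\qquad f(n,t)=\log n+2\log\log(n+2)+(d+2)\log(t+1).$$
If $t_l=0$, this set contains all laws on $O_l$. Put
$$\phi_{l,n}(v)=\max_{p\in\mathcal C_l(n)}\mathbb E_p[X+\langle Z,v\rangle].$$
The index of $k\in A(n)$ is the optimistic version of (1). With $D=D_k^{A(n)}$,
$$b_k(n)=\inf\big\{\lambda:\ \exists v\in\mathbb R_+^K\text{ vanishing outside }D,\ \ \phi_{l,n}(v)\le\lambda+v_l\ \ \forall l\in\{k\}\cup D\big\}.\tag{3}$$

> **Algorithm 1: F-KL-UCB.** In each round $n$, play an arm $k(n)\in\arg\max_{k\in A(n)}b_k(n)$.

Problem (3) is a convex program in at most $K$ variables. If no arm feeds another, then $D=\emptyset$, and the algorithm is B-KL-UCB with a slightly different function $f$.

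### 5.1 General budgets

**THEOREM 5.1.** *Let $\pi$ be F-KL-UCB.*

*(i) On every regular instance, $R^\pi(T)\le C\log T$ for all $T$ and all budget sequences.*

*(ii) On every instance, $R^\pi(T)\le C\sqrt T$ for all $T$ and all budget sequences.*

*(iii) For linear budgets, $R^\pi(T)\le C\log T$ on every instance.*

Knowledge of the supports can be dropped at an arbitrarily small cost in the rate.

**THEOREM 5.2.** *Let $h$ be non-decreasing with $h(n)/\log n\to\infty$. Consider the policy that plays an available arm with fewer than $h(n)$ samples if there is one, and otherwise applies $\hat\pi$ to the empirical means. If the $\nu_k$ are arbitrary unknown laws with bounded $Z$ and the instance is regular, its regret is at most $Kh(T)+C$ for all budget sequences.*

REMARK 1. Give each credit of arm $k$ a holding cost $a_k$. Minimizing $\mathbb E\langle a,Q(T)\rangle$ is our problem with reward $a_k-\langle a,Z\rangle$, rescaled to $[0,1]$. So in a Klimov network with unknown service and routing probabilities, F-KL-UCB keeps the expected holding cost within $O(\log T)$ of the best possible value at every time $T$. The bound is uniform over arrival sequences, including heavy traffic and overload.

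REMARK 2. Theorem 5.1 fails if two arms draw on the same credits, even with known parameters. Let two arms share $T/2$ credits. The first pays $1$. The second pays $3/4$ and returns its credit with probability $1/2$. After round $T/2$, either $T$ more credits arrive or none do. A policy that plays the first arm $x$ times on average in the first half loses at least $(T/2-x)/4$ in one case and $x/2-O(\sqrt T)$ in the other.

### 5.2 Linear budgets with all arms funded

**THEOREM 5.3.** *Consider linear budgets with $c_k>0$ for all $k$. On every separated instance, F-KL-UCB is asymptotically optimal:*
$$\lim_{T\to\infty}\frac{R^\pi(T)}{\log T}=\sum_{k\notin F}\frac{\delta_k}{I_k^\star}.$$

### 5.3 Fixed budgets with unfunded arms

When $G\neq\emptyset$, the learner must decide how to divide its exploration between an arm and the arms behind it. We do this by solving an empirical version of (2).

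Let $\Theta_{F,k}$ be the set of instances that have the given set $F$ and satisfy $F\setminus S^\star=\{k\}$ and $L(F)>1$. Let $\pi_{F,k}$ be the rule that plays an arm of $F\setminus\{k\}$ if possible, otherwise $k$ if possible, and otherwise any available arm. Let $\mathrm{dep}(l)$ be the distance from the funded arms to $l$, and let $\Gamma=\lceil\log\log(T+1)\rceil$.

> **Algorithm 2** (inputs $c$ and $T$).
>
> 1. In order of increasing depth, play each arm $l$ exactly $\lceil\sqrt{\log T}\rceil\,\Gamma^{K-\mathrm{dep}(l)}$ times. Let $\tilde\nu$ be the empirical instance, with matrix $\tilde M$ and costs $\tilde\delta$. Find $(F,k)$ with $\tilde\nu\in\Theta_{F,k}$.
> 2. Choose $\eta\in[0,\Gamma]^K$ minimizing $\sum_{l\notin F}\eta_l\tilde\delta_l$ under two sets of constraints: $\eta_l+1/\Gamma\le(\eta\tilde M)_l$ for unfunded $l$, and $\sum_l\eta_lI(\tilde\nu_l,p_l)\ge1+1/\Gamma$ for all instances $p\notin\Theta_{F,k}$. Play available arms with $t_l<\eta_l\log T$ until all these targets are met.
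> 3. Test whether $\sum_lt_lI(\hat\nu_l,p_l)>\log T+(d+2)\sum_l\log(t_l+1)$ for all instances $p\notin\Theta_{F,k}$. If so, follow $\pi_{F,k}$ until the end.
>
> If a step cannot be carried out or the test fails, run F-KL-UCB afresh until the end.

**THEOREM 5.4.** *Consider fixed budgets. Algorithm 2 has regret $O(\log T\log\log T)$ on every instance, so it is uniformly good. On every separated instance with $|F\setminus S^\star|=1$,*
$$\lim_{T\to\infty}\frac{R^\pi(T)}{\log T}=\delta^\star .$$

The condition $|F\setminus S^\star|=1$ excludes ties at the margin. We make no claim about the running time of Algorithm 2.

## 6. CONCLUSION

Logarithmic regret survives when arms pay for one another, provided the index looks ahead through the exhausted arms. This holds without resets, stability or knowledge of future budgets, and for linear budgets the optimal constant can be attained. Two questions remain. On critical instances with general budgets we have proved only $O(\sqrt T)$, and we do not know the true rate. Also, the constant obtained in Theorem 5.1 can be exponential in $K$, and we have not determined its best value for general budgets.

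## 8. PROOFS

We sample in advance an independent family tree of outcomes for each external credit, and let a play of $k$ spend the oldest credit of $k$. This does not change the law of the process. Given the past, the tree below the credit being spent is a fresh branching process.

### 8.1 Indices: intermediate results

**LEMMA 8.1.** *If $\lambda\le1$ and $V_l(\lambda)<\infty$, then $V_l(\lambda)=\int_\lambda^1w_l^{S(s)}ds$. Consequently, for $\gamma_k\le\lambda\le1$,*
$$\mu_k+\Delta_k(\lambda)=\lambda-\int_\lambda^1\mathbb E\big[Y_k^{S(s)}\big]ds.\tag{4}$$

*Proof.* The set $J=\{j:V_j(\lambda)<\infty\}$ contains every arm that it feeds. For $j\in J$, the function $V_j$ is convex and continuous on $[\lambda,1]$, hence absolutely continuous.

For almost every $s\in(\lambda,1)$, differentiating the defining equations shows that $u=-V'(s)\ge0$ satisfies $u_j=1+\langle m_j,u\rangle$ on $J\cap S(s)$ and $u_j=0$ on $J\setminus S(s)$. Iterating gives $u\ge w^{S(s)}$ on $J$. So $J\cap S(s)$ is subcritical, the system has a unique solution, and $u=w^{S(s)}$ on $J$. Integrating proves the first claim.

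For $\lambda\ge\gamma_k$, the quantity $\Delta_k(\lambda)=\lambda-\mu_k-\langle m_k,V(\lambda)\rangle$ is finite, and (4) follows. □

**LEMMA 8.2.** *Let $\lambda_A=\max_{k\in A}\gamma_k$.*

*(i) The minimum in (1) is attained, $\gamma_k^A\le\gamma_k$, and $\max_{k\in A}\gamma_k^A=\lambda_A$.*

*(ii) If $(\lambda,v)$ is feasible in (1) and $\lambda\ge\lambda_A$, then $v\ge V(\lambda)$ on $D_k^A$.*

*(iii) If $\gamma_k^A=\lambda_A$ and $D_k^A$ is subcritical, then $q_k(\lambda_A)=0$.*

*Proof.* Define $V^A\le V$ and $q^A\le q$ by setting to zero the columns of $M$ indexed by $A$. Write $D=D_k^A$.

If $(\lambda,v)$ is feasible in (1), then $v$ is a supersolution of the modified equations on $D$. Hence $v\ge V^A(\lambda)$ on $D$ and $q_k^A(\lambda)\le0$. Conversely, if $q_k^A(\lambda)\le0$, then $V^A(\lambda)\mathbf 1_D$ is finite and feasible. Thus $\gamma_k^A=\min\{\lambda:q_k^A(\lambda)\le0\}\le\gamma_k$.

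For $\lambda\ge\max_{k\in A}\gamma_k^A$, the vector $V^A(\lambda)$ vanishes on $A$, so it solves the original equations. Therefore $V^A(\lambda)=V(\lambda)$ and $q^A(\lambda)=q(\lambda)$. This gives (i) and (ii).

If $D$ is subcritical, $q_k^A$ is finite and convex on $\mathbb R$. It is then continuous and vanishes at $\gamma_k^A$, which gives (iii). □

**LEMMA 8.3.** *Under any policy, the expected number of rounds in which $D_{k(n)}^{A(n)}$ is not subcritical is at most $C\sqrt T$. It is at most $C$ if the instance is regular.*

*Proof.* Fix $(k,A)$ such that $D=D_k^A$ is not subcritical. Let $\mathcal N$ be the set of rounds with $(k(n),A(n))=(k,A)$, and let $Y(n)$ be the number of $D$-descendants of the credit spent in round $n$.

Since $D$ is exhausted in every round of $\mathcal N$, the descendants counted in one such round are all played before the next. Hence $\sum_{n\in\mathcal N}\min(Y(n),T)\le2T$. Taking expectations,
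$$\mathbb E|\mathcal N|\cdot y_T\le2T,\qquad y_T=\mathbb E\min(Y_k^D,T).$$

The set $D$ contains an irreducible set $U$ with $\mathrm{sp}(M_U)\ge1$. With positive probability, the $D$-descendants include a credit of a given arm $l\in U$. In a regular instance, either $\mathrm{sp}(M_U)>1$ or every play in $U$ pays a credit to $U$. In both cases $\mathbb P(Y_k^D=\infty)>0$, using Lemma A.3, so $y_T\ge T/C$.

It remains to treat $\mathrm{sp}(M_U)=1$ in a critical instance. Take $u>0$ with $M_Uu=u$. Play a credit of $l$ and its $U$-descendants one at a time, which takes $\tau=1+Y_l^U$ steps. The total $u$-weight $W_i$ of the unspent credits in $U$ after $i$ steps is a martingale with bounded increments, and it is zero from time $\tau$ on. By the Cauchy–Schwarz inequality,
$$u_l^2=(\mathbb EW_T)^2\le\mathbb P(\tau>T)\,\mathbb E[W_T^2]\le\frac CT\big(\mathbb E\min(\tau,T)\big)^2 .$$
Hence $y_T\ge\sqrt T/C$. Summing over $(k,A)$ completes the proof. □

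### 8.2 Proof of Theorem 3.1

Fix a level $s\in[0,1)$ and write $S=S(s)$. We have $S(s')=S$ for $s'$ slightly above $s$, so (4) shows that $\mathbb E[Y_k^S]<\infty$ for $k\notin S$. By Lemma A.3 the second moment is finite too. There are finitely many sets $S$, so $C_0<\infty$.

Call a credit *primary* if it and all its ancestors belong to arms of $S$. Let $P(n)\in\mathbb N\cup\{\infty\}$ count the primary credits in the trees whose roots arrive by round $n$. Define
$$B_s=\min_{0\le n\le T}\big(P(n)+T-n\big)\le T.$$
This variable does not depend on the policy, and no policy spends more than $B_s$ primary credits.

If $k(n)\notin S$, let $Y(n)$ be the number of $S$-descendants of the credit spent in round $n$. Otherwise let $Y(n)=0$.

*Upper bound on $r^\star$.* A credit of $S$ that is not primary is an $S$-descendant of exactly one credit outside $S$. So, for every policy,
$$\sum_n\big(\mathbf 1\{k(n)\in S\}-Y(n)\big)\le B_s .$$
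By (4) with $\lambda=\gamma_k$,
$$\mu_k\le\int_0^1\Big(\mathbf 1\{k\in S(s)\}-\mathbf 1\{k\notin S(s)\}\,\mathbb E[Y_k^{S(s)}]\Big)ds.$$
Summing over rounds gives
$$r^\star(T)\le\int_0^1\mathbb E[B_s]\,ds.\tag{5}$$

*Lower bound on $r^\pi$.* Let $\mathcal I$ be the set of rounds in which $S$ is exhausted, that is, in which $\lambda(n)\le s$. Put $\Phi_s=T-\sum_{n\in\mathcal I}(1+Y(n))$. By (4) with $\lambda=\lambda(n)$,
$$r^\pi(T)+\mathbb E\sum_n\Delta_{k(n)}(\lambda(n))=\int_0^1\mathbb E[\Phi_s]\,ds.\tag{6}$$

If $\mathcal I=\emptyset$, then $\Phi_s\ge B_s$. Otherwise let $\sigma=\max\mathcal I$. Before round $\sigma$, the policy has spent the $P(\sigma)$ primary credits. It has also spent the credits of the earlier rounds of $\mathcal I$ and all their $S$-descendants. These collections are disjoint, so
$$\sigma-1\ge P(\sigma)+\sum_{n\in\mathcal I,\ n<\sigma}(1+Y(n)).$$
With $H(n)=P(n)+T-n-B_s\ge0$, this gives $B_s-\Phi_s\le Y(\sigma)-H(\sigma)$.

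For $n<\sigma$, the primary credits whose roots arrive in rounds $n+1,\dots,\sigma$ are spent in rounds $n+1,\dots,\sigma-1$. Thus $P(\sigma)-P(n)\le\sigma-1-n$, which means $H(\sigma)<H(n)$. Let $n_j$ be the first round in $\{1,\dots,T\}$ with $H(n)=j$. We have shown that $\sigma=n_{H(\sigma)}$, so
$$B_s-\Phi_s\le\sum_{j\ge0}\big(Y(n_j)-j\big)^+,$$
where terms with undefined $n_j$ are omitted.

The rounds $n_j$ are determined by the outcomes of the primary credits. The tree below a credit outside $S$ contains no primary credit. It is therefore still fresh given these outcomes and the past. Hence
$$\mathbb E[B_s-\Phi_s]\le\sum_{j\ge0}\sum_{k\notin S}\mathbb E(Y_k^S-j)^+\le\sum_{k\notin S}\mathbb E\big[(Y_k^S)^2\big].$$
With (5) and (6), this proves (i).

Under $\hat\pi$, Lemma 8.2 gives $\Delta_{k(n)}(\lambda(n))=0$ except in the rounds counted by Lemma 8.3. This proves (ii). □

### 8.3 Linear budgets: intermediate results

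For $u\in\mathbb R^K$, the process $\mathcal M^u(n)=\sum_{i\le n}\langle Z(i)-m_{k(i)},u\rangle$ is a martingale with bounded increments. The definition of $Q$ gives, for every $\lambda$,
$$\sum_k\mu_kt_k(T)=\lambda T+\langle c(T)-Q(T),u\rangle-\sum_k\big(\lambda+u_k-\mu_k-\langle m_k,u\rangle\big)t_k(T)+\mathcal M^u(T).\tag{7}$$
Take $\lambda=\lambda^\star$, first with $u=v^\star$ and then with $u=v^\star\mathbf 1_F$. Since $v^\star$ vanishes on $\partial F$, we obtain
$$r^\pi(T)=gT-\sum_k\Delta_k(\lambda^\star)\mathbb E[t_k(T)]-\mathbb E\langle Q(T),v^\star\rangle+O(1),\tag{8}$$
$$r^\pi(T)=gT-\sum_{k\notin F}\delta_k\mathbb E[t_k(T)]-\mathbb E\langle Q(T),v^\star\mathbf 1_F\rangle+O(1).\tag{9}$$

**LEMMA 8.4.** *Consider linear budgets and any policy.*

*(i) If $L(S)>1$, the expected number of rounds in which $S$ is exhausted is at most $C$.*

*(ii) Let $L(S)=1-2\beta<1$, and let $N_S(j)$ count the plays outside $S$ after round $j$. There is a variable $\xi\ge0$ with $\mathbb E\xi\le C$ such that*
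$$\langle Q(T),w^S\rangle\le\xi+\kappa N_S(j)-\beta(T-j)$$
*whenever $j=0$ or $S$ is exhausted in round $j$.*

*(iii) We have $r^\star(T)\le gT+C$ and $L(F)\ge1$. If $L(F)>1$, then $r^\star(T)\ge gT-C$.*

*Proof.* (i) If $S$ is exhausted in round $n$, then $P(n)<n$, with $P$ defined for $S$ as in Section 8.2. The variable $P(n)$ is a sum of independent terms, including at least $c_kn$ copies of $1+Y_k^S$ for each $k\in S$. Truncate these at a constant level for which the load remains above 1. Hoeffding's inequality then gives $\mathbb P(P(n)<n)\le Ce^{-n/C}$.

(ii) Write $w=w^S$. We have $\langle m_k,w\rangle-w_k=-1$ for $k\in S$, and $\langle c(T)-c(j),w\rangle\le L(S)(T-j)+C$. Also $\langle Q(j),w\rangle\le C$ for the stated values of $j$. The inequality follows with
$$\xi=C+\max_{j\le T}\big[\mathcal M^w(T)-\mathcal M^w(j)-\beta(T-j)\big].$$
Azuma's inequality and a union bound give $\mathbb E\xi\le C$.

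(iii) The upper bound follows from (8). By construction, $L(F)=L(\bar S)$. If $\bar S$ is not subcritical, this load is infinite. Otherwise, for small $x>0$, the vector $v^\star+xw^{\bar S}$ is a supersolution at $\lambda^\star-x$. Then $S(\lambda^\star-x)\subset\bar S$, and $L(\bar S)\ge1$ by the definition of $\lambda^\star$.

Now suppose $L(F)>1$, and apply (8) to $\hat\pi$. This policy plays in $S^\star$ whenever it can, so (ii) gives $\mathbb E\langle Q(T),v^\star\rangle\le C$. Arms of $F$ have index at least $\lambda^\star$. By Lemma 8.2, $\hat\pi$ therefore plays outside $\bar S$ only when $F$ or a set of infinite load is exhausted. Part (i) bounds the expected number of those rounds. □

### 8.4 Proof of Theorem 4.1

*Step 1: every $p\in\Lambda$ has $g(p)>g$.* Let $p$ agree with $\nu$ on $F$. For $\lambda\ge\lambda^\star$, the iterates defining $V(\lambda)$ vanish on $\partial F$. By induction on these iterates, $V(\lambda;p)\ge V(\lambda)$ on $F\cup\partial F$, a set which contains all funded arms. For $\lambda^\star<\lambda\le1$, Lemma 8.1 then gives
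$$\lambda+\langle c,V(\lambda;p)\rangle\ge g+\int_{\lambda^\star}^\lambda\big(1-L(S(s))\big)ds>g.$$

For $\lambda<\lambda^\star$, the vector $e=V(\lambda;p)-v^\star$ is non-negative on $F$ and satisfies $e\ge(\lambda^\star-\lambda)\mathbf 1+M_Fe$ there. Hence $e\ge(\lambda^\star-\lambda)w^F$ on $F$. By separation and Lemma 8.4(iii),
$$\lambda+\langle c,V(\lambda;p)\rangle\ge g+(\lambda^\star-\lambda)(L(F)-1)>g.$$
At $\lambda=\lambda^\star$, the strict inequality is the definition of $\Lambda$. Taking $\lambda=\lambda^\star(p)$ proves the claim.

*Step 2: separated instances are dense in $\Lambda$.* By lower semicontinuity, $\Lambda$ is open among the instances that agree with $\nu$ on $F$. Fix $p\in\Lambda$ and a set $S$. On the segment from $\nu$ to $p$, the load of $S$ is lower semicontinuous, and it is a rational function on the open set where it is finite.

If the load took the value 1 infinitely often, that open set would equal the closed set $\{L(S)\le1\}$. The load would then be 1 on the whole segment, although $\nu$ is separated. So all but finitely many points of the segment are separated.

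*Step 3: change of measure.* Let $N=\sum_{k\notin F}t_k(T)$. Under $\nu$, (8) and Lemma 8.4(iii) bound the expected number of plays outside $\bar S$ by $C(R^\pi(T)+1)$. Since balances are non-negative,
$$\mathbb E[t_l(T)]\le\sum_{k\notin F}\mathbb E[t_k(T)]\,m_{kl}\qquad(l\in G).\tag{10}$$
The set $\bar S\setminus F\subset G$ is subcritical by (A). Hence
$$\mathbb E_\nu[N]\le C(R^\pi(T)+1).\tag{11}$$

Fix a separated $p\in\Lambda$, and put $4\beta=g(p)-g>0$. Apply (7) twice under $p$, with constants now depending on $p$ too.

- With $(\lambda^\star,v^\star\mathbf 1_F)$, the left side is at most $gT+\kappa N+C$ plus a martingale.
- With the prices of $p$, it equals $g(p)T-W+O(1)$ plus a martingale, where $W\ge0$. By Lemma 8.4(iii) and uniform goodness, $\mathbb E_p[W]\le T^{o(1)}$.

On the event $\mathcal A=\{N\le\beta T/\kappa\}$ we therefore have $W\ge\beta T$, except with exponentially small probability. Markov's inequality gives $\mathbb P_p(\mathcal A)\le T^{-1+o(1)}$, and (11) gives $\mathbb P_\nu(\mathcal A^c)\le T^{-1+o(1)}$. By Lemma A.2,
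$$\sum_{k\notin F}\mathbb E_\nu[t_k(T)]\,I(\nu_k,p_k)\ge(1-o(1))\log T.\tag{12}$$

*Step 4: conclusion.* Take horizons along which $R^\pi(T)/\log T$ tends to its lower limit, which we may assume finite. By (11), we may also assume that $\mathbb E[t_k(T)]/\log T\to\eta_k<\infty$ for $k\notin F$. Then (10), (12) and Step 2 show that $\eta$ satisfies (2). Statement (i) follows from (9) and Lemma 8.4(iii).

If all arms are funded, then $F=\bar S$, $G=\emptyset$ and all $\delta_k>0$. An instance $p$ agreeing with $\nu$ on $F$ lies in $\Lambda$ exactly when some $k\notin F$ has $\mathbb E_{p_k}[X+\langle Z,v^\star\rangle]>\lambda^\star$. Indeed, $V(\lambda^\star;p)\ge v^\star$ by Step 1, with strict inequality at any such $k$. If there is no such $k$, then $v^\star$ is a supersolution for $p$. So (2) reduces to $\eta_k\ge1/I_k^\star$, which proves (ii). □

### 8.5 Proofs of Theorems 5.1 and 5.2

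Let $\rho=\frac12\min_{k,\,o\in O_k}\nu_k(o)$ and $0<\epsilon\le\rho$. Extend the successive outcomes of each arm to an infinite i.i.d. sequence. Let $\theta_\epsilon$ be the least $t\ge1$ such that all empirical laws based on $t$ or more samples are within $\epsilon$ of the true laws in $\ell_1$ distance. By Hoeffding's inequality, $\theta_\epsilon$ has exponential tails.

Call arm $l$ *accurate* in round $n$ if all of $\mathcal C_l(n)$ is within $2\epsilon$ of $\nu_l$. By Pinsker's inequality, this holds if $t_l\ge\theta_\epsilon$ and $2f(n,t_l)\le\epsilon^2t_l$. In particular, it holds if $t_l\ge\theta_\epsilon+C_\epsilon\log T$ for a suitable constant $C_\epsilon$.

Call round $n$ *faulty* if $\nu_l\notin\mathcal C_l(n)$ for some $l$, or if $D_{k(n)}^{A(n)}$ is not subcritical. Let $N_0$ be the number of faulty rounds. By Lemma A.1, the first cause contributes at most
$$K\sum_{n\ge1}\sum_{t\ge1}\frac1{n\log^2(n+2)\,(t+1)^2}<\infty$$
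to $\mathbb E[N_0]$. By Lemma 8.3, $\mathbb E[N_0]\le C\sqrt T$ always, and $\mathbb E[N_0]\le C$ on regular instances. For linear budgets, Lemma 8.4(i) gives $\mathbb E[N_0]\le C$ on all instances.

In a round that is not faulty, any pair feasible in (3) is feasible in (1). Lemma 8.2(i) then gives
$$b_{k(n)}(n)\ge\lambda(n).\tag{13}$$

Call a round *settled* if it is not faulty and the arm played already has at least $\rho^{-K}(\theta_\epsilon+C_\epsilon\log T)$ samples. The number of unsettled rounds is at most
$$N_0+K\rho^{-K}(\theta_\epsilon+C_\epsilon\log T)+K.\tag{14}$$

**LEMMA 8.5.** *There is a $\kappa$ such that, for all small enough $\epsilon$, every settled round satisfies*
$$\max_{l\in A(n)}b_l(n)\le\lambda(n)+\kappa\epsilon,\qquad\gamma_{k(n)}=\lambda(n),\qquad\Delta_{k(n)}(\lambda(n))=0.$$

*Proof.* Write $k=k(n)$ and $A=A(n)$. An exhausted arm $l$ has spent every credit paid to it. So if $j$ feeds $l$ and $t_j\ge\theta_\epsilon$, then $t_l\ge\rho t_j$. Following paths from $k$, we find that every arm of $\{k\}\cup D_k^A$ is accurate.

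Fix in advance a minimizer $v$ of (1) for each pair $(k,A)$. By accuracy, $(\gamma_k^A+\kappa\epsilon,v)$ is feasible in (3), where $\kappa$ depends only on these minimizers and on the supports. With (13),
$$\lambda(n)\le b_k(n)\le\gamma_k^A+\kappa\epsilon\le\lambda(n)+\kappa\epsilon .$$
There are finitely many pairs $(k,A)$, so for small $\epsilon$ this forces $\gamma_k^A=\lambda(n)$. Lemma 8.2 gives the remaining claims. □

Theorem 5.1 follows from Theorem 3.1(i), Lemma 8.5 and (14). □

For Theorem 5.2, define $\theta_\epsilon$ through the empirical means of $X$ and $Z$. Let $\rho$ be half the minimum of 1 and the positive entries of $M$. There are at most $K(h(T)+1)$ forced rounds. Since $\theta_\epsilon$ has exponential tails, the expected number of rounds with $h(n)<\rho^{-K}\theta_\epsilon$ is bounded by a constant depending on $\nu$ and $h$.

In any other round, the path argument above applies to every available arm $k$. So the empirical means on $\{k\}\cup D_k^A$ are within $\epsilon$ of the truth, and the corresponding rows have the same zero entries as in $M$.

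For a fixed pattern of zeros, $\gamma_k^A$ is continuous in $(\mu,M)$. It is upper semicontinuous because a minimizer of (1) remains feasible after a small increase of $\lambda$. It is lower semicontinuous because $q_k^A(\lambda)$ is an increasing limit of continuous functions of $(\mu,M)$. For small $\epsilon$, the policy therefore maximizes the true local index in these rounds. We conclude as in Theorem 3.1(ii). □

### 8.6 Proof of Theorem 5.3

Here $F=\bar S$. By (9) and Lemma 8.4(iii),
$$R^\pi(T)\le\sum_{k\notin F}\delta_k\mathbb E[t_k(T)]+\mathbb E\langle Q(T),v^\star\rangle+C.\tag{15}$$
Fix a small $\epsilon$, and put $\psi_k(n)=\phi_{k,n}(v^\star)$. Below, $C$ and $\kappa$ do not depend on $\epsilon$.

An arm $l$ exhausted in round $n$ has at least $c_ln$ samples. So there is a variable $n_0$, with finite mean and a law independent of $T$, such that every exhausted arm is accurate in every round $n\ge n_0$.

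*Step 1: a necessary condition for being played.* Let $n\ge n_0$ be a round that is not faulty. Write $k=k(n)$ and $D=D_k^{A(n)}$. For $x\in[0,1]$, consider $v=(v^\star+xw^D)\mathbf 1_D$. Accuracy on $D$ gives
$$\phi_{l,n}(v)\le\lambda^\star-x+\kappa\epsilon+v_l\quad(l\in D),\qquad\text{and also}\qquad\phi_{k,n}(v)\le\psi_k(n)+\kappa x.$$
With $x=2\kappa\epsilon$, we get $b_k(n)\le\max\{\lambda^\star-\kappa\epsilon,\ \psi_k(n)+2\kappa^2\epsilon\}$. By (13),
$$\lambda(n)\ge\lambda^\star\quad\Longrightarrow\quad\psi_{k(n)}(n)\ge\lambda(n)-2\kappa^2\epsilon .\tag{16}$$

*Step 2: plays outside $F$.* We have $\lambda(n)\ge\lambda^\star$ unless $F$ is exhausted. Fix $k\notin F$. By (16) and Lemma 8.4(i), apart from a number of rounds with bounded mean, a play of $k$ after $t$ samples requires $tI_k^\epsilon\le f(T,t)$, where
$$I_k^\epsilon=\inf\big\{I(r,p):\ \|r-\nu_k\|_1\le\epsilon,\ \ \mathbb E_p[X+\langle Z,v^\star\rangle]\ge\lambda^\star-2\kappa^2\epsilon\big\}.$$
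Thus $\limsup_T\mathbb E[t_k(T)]/\log T\le1/I_k^\epsilon$.

Suppose $\lim_{\epsilon\to0}I_k^\epsilon$ is finite. By compactness and lower semicontinuity, it is at least $I(\nu_k,p)$ for some $p$ of full support with $\mathbb E_p[X+\langle Z,v^\star\rangle]\ge\lambda^\star$. Moving $p$ slightly away from $\nu_k$ makes this last inequality strict. So in all cases the limit is at least $I_k^\star$, and
$$\limsup_{T\to\infty}\frac{\mathbb E[t_k(T)]}{\log T}\le\frac1{I_k^\star}.\tag{17}$$

*Step 3: unspent credits.* We show that $\mathbb E\langle Q(T),v^\star\rangle=o(\log T)$. We may assume $S^\star\neq\emptyset$. Let $\zeta=\min_{l\in S^\star}\gamma_l-\lambda^\star\in(0,1]$.

Call a round an *inversion* if an arm of $S^\star$ is available but $k(n)\notin S^\star$. By Lemma 8.4(ii), it suffices to bound the expected number of inversions after the last round in which $S^\star$ is exhausted. Inversions are unsettled, so their total number is at most (14).

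Lemma 8.4(ii) with $j=0$ shows that, with probability tending to 1, the number of plays outside $S^\star$ is linear in $T$. Together with (14), this gives a constant $a>0$ such that the following event $\mathcal E$ has probability tending to 1:

- $n_0\le aT$ and $\theta_\epsilon\le\sqrt{\log T}$;
- there is a settled round $n'\ge aT$ with $k(n')\notin S^\star$.

We work on $\mathcal E$. By Lemma 8.5, $\lambda(n')\le\lambda^\star$, so $S^\star$ is exhausted in round $n'$. We claim that
$$\psi_k(n')\le\lambda^\star+C\epsilon\qquad(k\notin S^\star).\tag{18}$$
If $k$ is exhausted in round $n'$, this follows from accuracy. Otherwise, Lemma 8.5 gives a pair $(\lambda,v)$ feasible in (3) with $\lambda=\lambda^\star+2\kappa\epsilon$. By Lemmas 8.2(ii) and 8.1, $v\ge V(\lambda)\ge v^\star-C\epsilon\mathbf 1$ on $D_k^{A(n')}$. Every other arm fed by $k$ is available, so $v^\star$ vanishes there. Hence $\psi_k(n')\le\phi_{k,n'}(v)+C\epsilon$, which proves (18).

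Next we show that the confidence sets can grow only slightly after round $n'$. Put $\alpha=\zeta/4$. Let $n'\le n\le T$ and $p\in\mathcal C_k(n)$. Let $t'\le t$ be the sample counts of $k$ in rounds $n'$ and $n$, with empirical laws $\hat\nu'$ and $\hat\nu$. For large $T$, the set $\mathcal C_k(n')$ contains a law $p'=(1-\alpha)p+\alpha r$, as follows.

- If $t'<\theta_\epsilon$, take $r$ uniform. Then $t'I(\hat\nu',p')\le\sqrt{\log T}\log(d/\alpha)\le\log n'$.
- If $t'\ge\theta_\epsilon$ and $2\epsilon\le\alpha\rho$, we can write $\hat\nu'=(1-\alpha)\hat\nu+\alpha r$ for a law $r$. Since $I$ is jointly convex and $f(n,t)/t$ decreases in $t$, we get $t'I(\hat\nu',p')\le(1-\alpha)f(T,t')\le f(n',t')$.

Therefore $\psi_k(n)\le\psi_k(n')/(1-\alpha)\le\lambda^\star+\zeta/2$ for $k\notin S^\star$ and small $\epsilon$. An inversion has $\lambda(n)\ge\lambda^\star+\zeta$. By (16), every inversion after $n'$ is thus faulty.

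Using (14) on $\mathcal E^c$, the required expectation is at most $O(1)+\mathbb P(\mathcal E^c)\,O(\log T)=o(\log T)$. With (15) and (17), this proves the upper bound. The lower bound follows from Theorems 4.1 and 5.1(iii). □

### 8.7 Proof of Theorem 5.4

Call the rounds used by Steps 1 and 2 of Algorithm 2 the *preamble*. Its length is always $O(\Gamma\log T)$. Let $t_l^0$ count the plays of arm $l$ in it.

*Step 1: reduction to the preamble.* For any instance $\nu$, define a reference policy that runs the same preamble and then continues as follows.

If $\nu$ lies in some $\Theta_{F,k}$, it follows $\pi_{F,k}$. We apply (9), Lemma 8.4(i) to $F$, and Lemma 8.4(ii) to $F\setminus\{k\}$. In the last of these, plays made during the preamble are absorbed by the term $-\beta(T-j)$. The regret of the reference policy is therefore at most
$$\sum_{l\notin F}\delta_l\,\mathbb E[t_l^0]+C.\tag{19}$$
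If $\nu$ lies in no $\Theta_{F,k}$, the reference policy follows $\hat\pi$. Its regret is then $O(\Gamma\log T)$, by Theorem 3.1(i) and Lemmas 8.2 and 8.4(i).

By Lemma A.1 and a union bound over sample counts, Algorithm 2 commits to a pair $(F,k)$ with $\nu\notin\Theta_{F,k}$ with probability at most $2^K/T$.

If it falls back on F-KL-UCB, condition on the preamble. The remaining problem has general budgets. By Section 8.5, F-KL-UCB loses against any continuation at most $C\log T$, plus the expected number of rounds in which a set of infinite load is exhausted. Over the whole run, the latter is at most $C$ by Lemma 8.4(i).

So the regret of Algorithm 2 exceeds that of the reference policy by at most
$$C+C\,\mathbb P(\text{fall back})\log T.\tag{20}$$
This proves the first statement. From now on, $\nu$ is separated and belongs to $\Theta=\Theta_{F,k}$.

*Step 2: the shape of $\Theta$.* Consider instances $p$ whose restriction $p_F$ is close to $\nu_F$. Define $(\lambda_p,v_p)$ and $\tilde q_l=\mu_l(p)-\lambda_p+\langle m_l(p),v_p\rangle$ by
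$$v_{p,l}=0\ \text{ on }\{k\}\cup\partial F,\qquad v_{p,l}=\tilde q_l\ \text{ on }F,\qquad v_{p,l}=\max\{0,\tilde q_l\}\ \text{ on }G.$$
The equations on $F$ are linear and involve only $p_F$. They determine $\lambda_p$ and $v_p\mathbf 1_F$ smoothly, because $F\setminus\{k\}$ is subcritical. When $p_F=\nu_F$, they give $\lambda^\star$ and $v^\star\mathbf 1_F$. By (A), the equations on $G$ define a monotone contraction in a weighted maximum norm. So the solution is unique and continuous in $p$.

Put $\chi(p)=\max_{l\in\partial F}\tilde q_l$, so that $\chi(\nu)<0$. We prove two facts.

(a) *If $\chi(p)<0$, then $p\in\Theta$.* In this case $v_p$ solves the equations defining $V(\lambda_p;p)$ and is positive on $F\setminus\{k\}$. Its support is subcritical, because $F$ does not feed $G$. Hence $v_p=V(\lambda_p;p)$. The inequalities $L(F\setminus\{k\})<1<L(F)$ persist near $\nu_F$. They give $\lambda^\star(p)=\lambda_p$ and $p\in\Theta$.

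(b) *If $p_F=\nu_F$ and $\chi(p)\ge0$, then $p$ lies in the closure of $\Lambda$.* We have $V(\lambda^\star;p)\ge v_p$, by Step 1 of Section 8.4 on $F$ and by monotonicity on $G$. If $\chi(p)>0$, this inequality is strict at some $l\in\partial F$. Either $l$ is funded, or strictness propagates back along a path in $F$ to a funded arm. So $p\in\Lambda$.

Suppose now that $\chi(p)=\tilde q_l=0$ with $l\in\partial F$. Let $J$ consist of $l$ and the arms of $\{j\in G:v_{p,j}>0\}$ reachable from $l$ within that set. If $X+\langle Z,v_p\rangle$ were constant on $O_j$ for every $j\in J$, the equations $\tilde q_j=v_{p,j}$ for $j\in J$ would hold under $\nu$ too. By monotonicity, this would give $v^\star\ge v_p$ on $J$ and $q_l(\lambda^\star)\ge0$, although $l\notin\bar S$. So for some $j\in J$, an arbitrarily small change of $p_j$ raises the mean of $X+\langle Z,v_p\rangle$. This change makes $\chi$ positive, which proves (b).

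*Step 3: a strictly feasible allocation.* Let $\eta$ satisfy (2), and extend it by zero on $F$. Let $y_l=\rho^{\mathrm{dep}(l)}$. Define $y^F$ likewise on $F$, using distances within $F$, and let it vanish elsewhere. Then $y_l<(yM)_l$ for all unfunded $l$, and $y_l^F<(y^FM)_l$ for all unfunded $l\in F\cup\partial F$. For $x>0$, put
$$\eta'=(1+x)\eta+xy+zy^F.$$
We claim that, for $z$ large enough,
$$\eta'_l<(\eta'M)_l\ \text{ for unfunded }l,\qquad\sum_l\eta'_lI(\nu_l,p_l)\ge1+\frac x2\ \text{ for all }p\notin\Theta.\tag{21}$$

The first part follows from (2) on $G$, and from the size of $z$ elsewhere. Suppose the second part failed for instances $p^{(z)}\notin\Theta$ with $z\to\infty$. A subsequence would converge to some $p$, which has full support because $xy>0$. This $p$ would satisfy $p_F=\nu_F$ and $\sum_l\eta_lI(\nu_l,p_l)<1$. By (2) and (b), $\chi(p)<0$. Continuity and (a) would then give $p^{(z)}\in\Theta$ for large $z$, a contradiction.

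The cost $\sum_{l\notin F}\delta_l\eta_l'$ does not depend on $z$, and it tends to the cost of $\eta$ as $x\to0$.

*Step 4: the preamble succeeds.* Let $\alpha=(\log T)^{-1/8}$. Let $\mathcal E$ be the event that all empirical laws based on at least $\sqrt{\log T}$ samples are within $\alpha$ of the truth. Hoeffding's inequality gives $\Gamma\,\mathbb P(\mathcal E^c)\to0$. Note also that $\Gamma^2\alpha\to0$.

For laws $r,r'$ within $\alpha$ of $\nu_l$, we have $r\ge(1-C\alpha)r'$, and their entropies differ by at most $C\alpha$. Hence, for every law $p$,
$$I(r,p)\ge(1-C\alpha)I(r',p)-C\alpha.\tag{22}$$

We work on $\mathcal E$ with $T$ large. Step 1 of the algorithm can be carried out, because $\rho\Gamma\ge1$. By (a), it finds the true pair $(F,k)$, and $\tilde\delta=\delta+O(\alpha)$.

By (21) and (22), $\eta'$ is feasible in Step 2 of the algorithm. The chosen allocation $\hat\eta$ therefore satisfies
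$$\sum_{l\notin F}\delta_l\hat\eta_l\le\sum_{l\notin F}\delta_l\eta'_l+O(\Gamma\alpha).$$

The targets $\tau=\hat\eta\log T$ are met. Otherwise, at some point the set $J$ of arms below target would be non-empty and exhausted, and so would consist of unfunded arms. Let $\hat M$ be the empirical matrix at that point. Exhaustion gives $t_l\ge(t\hat M)_l$ on $J$, and the slack $1/\Gamma$ gives $\tau_l\le(\tau\hat M)_l$. The positive vector $e=(\tau-t)_J$ would satisfy $e\le e\hat M_J$, so $\mathrm{sp}(\hat M_J)\ge1$. For small $\alpha$, this contradicts (A).

Thus $t_l^0=\hat\eta_l\log T+o(\log T)$. By (22), the statistic in Step 3 of the algorithm is at least $(1+\frac1{2\Gamma})\log T$ for all $p\notin\Theta$. The threshold is $\log T+O(\log\log T)$, so the test is passed.

It follows that $\mathbb P(\text{fall back})\to0$. The event $\mathcal E^c$ contributes $o(\log T)$ to (19). By (19) and (20),
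$$\limsup_{T\to\infty}\frac{R^\pi(T)}{\log T}\le\sum_{l\notin F}\delta_l\eta'_l .$$
Letting $x\to0$ and taking the infimum over $\eta$ bounds the left side by $\delta^\star$. Theorem 4.1 gives the matching lower bound. □

## APPENDIX

### A. STANDARD FACTS

**LEMMA A.1** (method of types, [8, Chapter 11]). *Let $\hat\nu_l$ be the empirical laws of independent i.i.d. samples of fixed sizes $t_l$, drawn from laws $\nu_l$ on at most $d$ points. Then*
$$\mathbb P\Big(\sum_lt_lI(\hat\nu_l,\nu_l)>x\Big)\le e^{-x}\prod_l(t_l+1)^d .$$

**LEMMA A.2** (Bretagnolle–Huber inequality [25] with the chain rule, as used in [7]). *For any policy, any instances $\nu$ and $p$, and any event $\mathcal A$ determined by the first $T$ rounds,*
$$\mathbb P_\nu(\mathcal A^c)+\mathbb P_p(\mathcal A)\ge\frac12\exp\Big(-\sum_k\mathbb E_\nu[t_k(T)]\,I(\nu_k,p_k)\Big).$$

**LEMMA A.3** (see [15, Chapter II]). *Consider a branching process with finitely many types, bounded offspring and mean matrix $M$. If $\mathrm{sp}(M)<1$, its total progeny has a finite second moment. If $M$ is irreducible and $\mathrm{sp}(M)>1$, its total progeny is infinite with positive probability, from any initial type.*
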